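# The Price of Slow Recovery in Online Performative Control of Markov Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations often absorb an intervention slowly, and a decision maker may see them only through fresh anonymous samples. Chen and Hanasusanto (2026) bound regret for such systems under a recoverability condition, with leading terms proportional to the recovery time. We study how much of this factor is necessary when the population has $S$ types, each of $A$ actions acts by an unknown Markov matrix, and a bound $\tau$ on the recovery time is known. For fixed $S$ and $A$, horizon $H$, and batch size $n$, an optimistic algorithm has regret $\widetilde O(\sqrt{H/n}+\tau)$. A multiplicative price nevertheless remains. For fixed $S,A\ge7$, large $\tau$, and $n\tau^{36}\le H\le\tau^{O(1)}$, the minimax regret is $\sqrt{H/n}$ times a power of $\log\tau$ whose exponent lies between $\frac12(S-6)^2(A-6)-2$ and $\frac12S^2A+3$. To leading order, each transition probability therefore costs a factor $\sqrt{\log\tau}$. Both size restrictions matter. With logarithmically many types and two actions, or with two types and a six-dimensional action ball, the full factor $\tau$ is necessary up to a logarithm. The results are statistical, and the algorithm is not computationally efficient.

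**Key words:** performative decision making; recoverability; Markov populations; minimax regret; mixing time

## 1. Introduction

A screening campaign or a benefit rule shifts the composition of a population, and the shift may take many periods to fade. The agency responsible typically follows this process through surveys that draw new respondents each time. It sees who is in the population, but never who moved where.

Chen and Hanasusanto (2026) formulate such problems as online control of a latent population statistic along one trajectory. Their key assumption, *recoverability*, asks that an action at one state can be matched at any other, with rewards differing by at most $L_r$ times the distance and with the distance contracted by a factor $\alpha<1$. For fixed dimensions and exact planning, the transition-learning and state-estimation terms of their regret bound are

$$\widetilde O\big(L_{\rm lat}\sqrt H+L_{\rm lat}H/\sqrt n\big),\qquad L_{\rm lat}=L_r/(1-\alpha).$$

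The factor $1/(1-\alpha)$ arises because a one-step error of size $\varepsilon$ can displace the state by $\varepsilon/(1-\alpha)$. A displacement that large, however, also shows up in the samples. Does slow recovery really make learning more expensive? It does if an error can stay invisible under most action sequences and accumulate under a few that the decision maker cannot guess.

We study this question in the basic case where latent sufficiency holds exactly. Individuals have one of $S$ types and move according to a Markov matrix selected by one of $A$ actions. We write $\tau$ for the time needed to halve a discrepancy. For fixed $S$, recoverability gives $\tau=O(1/(1-\alpha))$.

**Informal main result.** Fix $S,A\ge7$, let $\tau$ be known, and let $H/n$ be a sufficiently large power of $\tau$, with $H$ polynomial in $\tau$. As $\tau\to\infty$, the minimax regret is

$$(\log\tau)^{(\frac12+o(1))S^2A}\sqrt{H/n},$$

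where the $o(1)$ term vanishes as $S$ and $A$ grow.

The paper makes three contributions.

- We give one algorithm with two guarantees for fixed $S$ and $A$ (Theorem 1). Its regret is $\widetilde O(\sqrt{H/n}+\tau)$ at every horizon, even when $n=1$. After a burn-in polynomial in $\tau$, it is at most $(\log\tau)^{S^2A/2}\sqrt{H/n}$, up to three logarithmic factors.
- We show that the exponent $S^2A/2$ is optimal to leading order, even with known rewards (Theorem 2).
- We show that the factor $L_{\rm lat}$ cannot be removed from the general latent model, even for a scalar state. Up to a logarithm, it also cannot be removed from any bound for Markov populations that is polynomial in $S$ and $A$ (Theorem 3).

### 1.1. Related Work

**Performative and population control.** The closest work is Chen and Hanasusanto (2026), which builds on Perdomo et al. (2020) and Brown et al. (2022). Its lower bounds concern irreversible dynamics and independently redrawn states, so they leave the dependence on a finite recovery time open. Golowich et al. (2024) and Lu et al. (2025) control populations with known dynamics. Chatterjee et al. (2024) study planning in our model under the name of ergodic unobservable MDPs. Bernstein and Sheldon (2016) estimate uncontrolled chains from aggregate counts.

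**Dependence on time scales.** When a single MDP trajectory is observed, regret must grow with the square root of the diameter (Jaksch et al. 2010). Bounds for dynamical linear bandits are polynomial in the inverse spectral gap (Mussi et al. 2023). Horizon-free episodic guarantees (Zhang et al. 2021, Zhou et al. 2026) use resets and observed individual transitions. We know of no earlier regret bound for unknown Markov populations, observed through fresh samples, whose leading term is subpolynomial in $\tau$.

**Techniques.** Our algorithm combines optimistic maximum likelihood (Liu et al. 2022) with rare switching (Kong et al. 2021), and its analysis sums confidence widths as in Russo and Van Roy (2013). The cycle estimate in Lemma 4 adapts the sector condition for centered chains (Mathieu 2006). Lemma 5 uses maximum-volume bases (Awerbuch and Kleinberg 2008). Theorem 1(b) rests on a Fourier bound of Chattopadhyay et al. (2018). The lower bounds use the embedding of linear automata into stochastic ones (Turakainen 1969) and the familiar combination lock (e.g., Krishnamurthy et al. 2016).

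### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** Distributions are row vectors, and $\mathbf e_i$ is a standard basis vector. The Hellinger distance is $h(x,y)=\|\sqrt x-\sqrt y\|_2$, so $\|x-y\|_1\le2h(x,y)$. We assume $S,A,H\ge2$ and set $k=S^2A$ and $\iota=\log(SAnH)$. Unless stated otherwise, positive constants $c,C$ depend only on $S$ and $A$ and may change between lines.

## 2. Markov Populations and Recovery Time

### 2.1. Model and Observations

An instance $M$ consists of an initial distribution $x_1$ on $[S]$ and, for each $a\in[A]$, a stochastic matrix $P_a$ and a reward vector $r_a\in[0,1]^S$. All are unknown. The population and its mean reward satisfy

$$x_{t+1}=x_tP_{a_t},\qquad \rho_t=x_tr_{a_t}.$$

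In period $t$, the decision maker observes $n$ fresh independent types drawn from $x_t$ and chooses $a_t$. It then observes a second independent batch of $n$ types from $x_t$. Each comes with an independent outcome in $[0,1]$, whose mean is $r_{a_t}(i)$ for type $i$.

This is the split-sample protocol of Chen and Hanasusanto (2026), with type indicators as the latent statistic and $\mathbf e_a\otimes x$ as both feature maps.

### 2.2. Recovery and Regret

For an integer $\tau\ge3$, let $\mathcal M(S,A,\tau)$ be the set of instances satisfying

$$\|eP_{a_1}\cdots P_{a_\tau}\|_1\le\tfrac12\|e\|_1\quad\text{for all zero-sum }e\text{ and all }a_1,\dots,a_\tau.\tag{1}$$

Every recoverable Markov population belongs to such a class.

**Proposition 1 (Recoverability bounds the recovery time).** *Let $\alpha<1$. Suppose that for all distributions $x,y$ and every action $a$, some $a'$ satisfies $\|xP_a-yP_{a'}\|_2\le\alpha\|x-y\|_2$. Then (1) holds whenever $\tau\ge\log(2\sqrt S)/(1-\alpha)$.*

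*Proof.* Take $y$ uniform and $x=y+se$. Since there are finitely many actions, for small $s>0$ the matching action must satisfy $yP_{a'}=yP_a$. Hence $\|eP_a\|_2\le\alpha\|e\|_2$, and the left side of (1) is at most $\sqrt S\alpha^\tau\|e\|_1$. □

Let $V^M$ be the largest total mean reward of any sequence of $H$ actions. Regret is $\mathrm{Reg}(H)=V^M-\sum_t\rho_t\ge0$. The minimax regret is

$$\mathcal R(S,A,\tau,H,n)=\inf_{\text{algorithms}}\ \sup_{M\in\mathcal M(S,A,\tau)}\mathbb E_M[\mathrm{Reg}(H)],$$

where algorithms know all five arguments and the supremum also ranges over outcome laws.

## 3. Confidence Sets and Lazy Optimistic Planning

The algorithm compares whole simulated trajectories. Let $x_t^M$ and $\rho_t^M$ be the state and mean reward that model $M$ produces under the actions actually played, and define

$$d_t(M,M')^2=h(x_t^M,x_t^{M'})^2+(\rho_t^M-\rho_t^{M'})^2.$$

Let $\mathcal N\subseteq\mathcal M(S,A,\tau)$ be an entrywise $(SnH)^{-3}$-net with $\log|\mathcal N|=O(k\iota)$. Set $\beta=(2/n)\log(H|\mathcal N|)$.

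Each outcome is randomly rounded to a bit with the same mean. Let $\hat M_t\in\mathcal N$ maximize the likelihood of the state batches and bits observed before period $t$, ignoring the types in the reward batches. The confidence set is

$$\mathcal C_t=\Big\{M\in\mathcal N:\sum_{s<t}d_s(M,\hat M_t)^2\le\beta\Big\}.$$

**Algorithm 1 (Lazy Trajectory Optimism).** Epoch $j$ starts at time $t_j$, with $t_1=1$.

1. Choose $M_j\in\mathcal C_{t_j}$ maximizing $V^M$.
2. Follow an action sequence that is optimal in $M_j$ for the remaining periods, starting from $x_{t_j}^{M_j}$.
3. End the epoch after the first period $t$ with $\sum_{s=t_j}^t\max_{M,M'\in\mathcal C_{t_j}}d_s(M,M')^2>\beta$.

## 4. Regret Bounds Under Slow Recovery

**Theorem 1 (Regret of Lazy Trajectory Optimism).** *On every instance in $\mathcal M(S,A,\tau)$, the expected regret of Algorithm 1 is at most each of the following:*

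*(a)* $\ C\iota^3\big[(\log\tau)^{S^2A/2}\sqrt{H/n}+\tau^{18}\big]$;

*(b)* $\ C\iota^{3S^3A}\big[\sqrt{H/n}+\tau\big]$;

*(c)* $\ C\iota^2\big[\tau\sqrt{H/n}+\tau^3\big]$, *where $C$ is polynomial in $S$ and $A$.*

*Proof sketch for (a).* Two models that both fit the data move nearly the same mass into each type. Their flows between consecutive periods therefore differ by nearly a circulation. The effect of a circulation is controlled by the variance that the chain dissipates, so small perturbations in these directions, even complex ones, barely increase the $L^2$ norm of the transition operator.

Products of about $\tau$ matrices are consequently bounded analytic functions of the perturbation. They can be approximated by polynomials of degree $O(\log\tau)$. A covering argument then gives each transition probability one of two roles: it needs either $O(\log\tau)$ dyadic scales or $O(\log\tau)$ polynomial degrees. The effective dimension is $O((\log\tau)^{S^2A})$, and regret scales with its square root. □

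## 5. Lower Bounds

### 5.1. A Polylogarithmic Price Is Unavoidable

**Theorem 2 (Cost per transition probability).** *Fix $S,A\ge7$ and let $k_0=(S-6)^2(A-6)$. For all sufficiently large $\tau$, all $n\ge1$, and all $H\ge\tau^5$,*

$$\mathcal R(S,A,\tau,H,n)\ge c(\log\tau)^{k_0/2-2}\sqrt{H/n}.$$

*The bound holds with known rewards, and with every $P_a$ contracting total variation by the factor $1-1/\tau$.*

In the construction, a small subpopulation evaluates a polynomial in $k_0$ unknown transition parameters, and the action sequence selects the polynomial. Only one interpolation polynomial, out of roughly $(\log\tau)^{k_0}$, gives an appreciable value. The subpopulation is too rare to be read directly, but slow recovery lets its output accumulate in the rest of the population.

Theorems 1(a) and 2 together give the main result.

**Corollary 1 (Minimax exponent).** *Fix $S,A\ge7$ and $K\ge36$. For sufficiently large $\tau$ and $n\tau^{36}\le H\le\tau^K$,*

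$$c(\log\tau)^{\frac12(S-6)^2(A-6)-2}\le\frac{\mathcal R(S,A,\tau,H,n)}{\sqrt{H/n}}\le CK^3(\log\tau)^{\frac12S^2A+3}.$$

*The ratio of the two exponents tends to one as $S,A\to\infty$.*

### 5.2. When the Full Recovery Factor Is Necessary

**Theorem 3 (Linear dependence on recovery time).** *There is an absolute $c>0$ such that the following hold for sufficiently large $\tau$, all $n\ge1$, and all $H\ge2\tau$.*

*(i) If $S=2\lceil2\log_2\tau\rceil$, then*

$$\mathcal R(S,2,\tau,H,n)\ge\frac{c}{\log\tau}\min\{H,\tau\sqrt{H/n}\}.$$

*(ii) There is a family of two-type populations, with actions in the unit ball of $\mathbb R^6$, on which every algorithm has worst-case expected regret at least $c\min\{H,\tau\sqrt{H/n}\}$. The latent state is $x\in[-1,1]$, the transition features are $(xa,1)$, and the reward is $(1+x)/2$.*

*Both families are recoverable in the Euclidean norm with $\alpha=1-1/\tau$.*

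In (ii), $L_{\rm lat}=\tau/2$, and all feature and parameter bounds are absolute constants. In (i), Theorem 1(c) matches the lower bound up to logarithmic factors once $H\ge n\tau^4$.

## 6. Conclusion

For Markov populations of fixed size, slow recovery costs a nearly linear additive term and a polylogarithmic multiplier, whose exponent we determine to leading order. Logarithmically many types, or a continuum of actions, restore the linear multiplier.

The sharp exponent is established only after a large polynomial burn-in, which we have not optimized. Its lower-order terms, adaptation to unknown $\tau$, and efficient computation remain open. Theorem 2 measures recovery in total variation. Its instances contract in the Euclidean norm after rescaling the rare types (Appendix D), and we do not know whether it holds under Euclidean recovery of the unscaled type frequencies.

## Appendix A: Regret Accounting

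In Appendices A–C we assume $\tau\le H$, since otherwise Theorem 1 is trivial. The true instance is $M^\star$, and $x_t,\rho_t$ refer to it. Constants in this appendix are polynomial in $S$ and $A$.

**Reduction to the net.** Changing all parameters by at most $\xi=(SnH)^{-3}$ changes each $x_t$ in $\ell_1$, and each $\rho_t$, by at most $2HS\xi$. The law of the data used by the algorithm then changes by at most $3nH^2S\xi$ in total variation. Expected regret changes by at most $7$, so we may assume $M^\star\in\mathcal N$.

**Good event.** Let $Z_t(M)$ be the likelihood ratio of $M$ to $M^\star$ before period $t$. The Hellinger affinity of two laws is at most $e^{-h^2/2}$, and $h$ dominates the difference of two Bernoulli means. Hence

$$Z_t(M)^{1/2}\exp\Big(\frac n2\sum_{s<t}d_s(M,M^\star)^2\Big)$$

is a nonnegative supermartingale. Since $Z_t(\hat M_t)\ge1$, Ville's inequality and a union bound give $M^\star\in\mathcal C_t$ for all $t$ with probability at least $1-1/H$. The failure event adds at most one to expected regret. The rest of the proof is deterministic on the good event.

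**Widths.** Put $\gamma=5\beta$, so $5/n\le\gamma\le C\iota/n$. Define the decreasing sets

$$\mathcal V_t=\Big\{M\in\mathcal N:\sum_{s<t}d_s(M,M^\star)^2\le\gamma\Big\}$$

and the widths

$$b_t=\max_{\mathcal V_t}h(x_t^M,x_t),\qquad \omega_t=\max_{\mathcal V_t}\|x_t^M-x_t\|_1\le2b_t,$$

$$w_t=\max_{\mathcal V_t}|x_t(r_{a_t}^M-r_{a_t}^\star)|,\qquad \epsilon_t=\max_{\mathcal V_{t+1}}h(x_tP_{a_t}^M,x_{t+1}).$$

For a sequence $y$ with values in $[0,2]$, let $\mathsf D(y)=\sum_{t\le H}\min\{1,y_t^2/\gamma\}$. At most $\mathsf D(y)$ terms satisfy $y_t^2>\gamma$, so Cauchy–Schwarz gives

$$\sum_ty_t\le2\mathsf D(y)+\sqrt{H\gamma\mathsf D(y)}.\tag{2}$$

**Lemma 1 (Regret decomposition).** $\mathrm{Reg}(H)\le C\tau(1+\mathsf D(b)+\mathsf D(w))+\sum_t(\omega_t+w_t)$.

*Proof.* In a fixed model, let $v_\ell(x)$ be the optimal $\ell$-period reward from $x$. By (1), its span is at most $\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. The maximum of $v_\ell$ is subadditive in $\ell$ and its minimum is superadditive. Fekete's lemma gives a gain $g$ with $|v_\ell(x)-\ell g|\le2\tau$ for all $\ell$ and $x$.

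The first $\ell$ steps of an optimal plan therefore earn at least $\ell g-4\tau$. By optimism, the gain of $M_j$ is at least $(V^{M^\star}-2\tau)/H$. If there are $N_H$ epochs and $j(t)$ is the epoch containing $t$, then

$$\sum_t\rho_t^{M_{j(t)}}\ge V^{M^\star}-6\tau N_H.$$

Every model in $\mathcal C_{t_j}$ has cumulative squared distance at most $4\beta$ from $M^\star$ before $t_j$. The stopping rule then gives $\mathcal C_{t_j}\subseteq\mathcal V_t$ throughout epoch $j$. Hence $|\rho_t^{M_{j(t)}}-\rho_t|\le\omega_t+w_t$.

The $d_t$-diameter of $\mathcal V_t$ is at most $2(2b_t+w_t)$. Each completed epoch thus contributes at least an absolute constant to $\mathsf D(b)+\mathsf D(w)$, which bounds $N_H$. □

**Lemma 2 (Cumulative widths).** *Let $\mathcal T\subseteq[H]$, let $(\mathcal U_t)_{t\in\mathcal T}$ be decreasing finite sets, and let $\Gamma\ge1/n$. Let $f_t:\mathcal U_t\to\mathbb R$ satisfy $\sum_{s\in\mathcal T,s<t}f_s(M)^2\le\Gamma$ for $M\in\mathcal U_t$. Let $\varphi_t,\theta(M)\in\mathbb R^d$ have norm at most $B$, where $B\ge1$. Suppose one of the following holds for all $t\in\mathcal T$ and $M\in\mathcal U_t$:*

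*(i) $|f_t(M)-\langle\varphi_t,\theta(M)\rangle|\le\xi_t$, where $\sum_t\xi_t^2\le\Gamma$;*

*(ii) $f_t(M)=\sqrt{y_t(M)}-\sqrt{y_t}$ and $|y_t(M)-y_t-\langle\varphi_t,\theta(M)\rangle|\le\Gamma/H$.*

*Then, for an absolute constant $C_0$ and with empty maxima equal to zero,*

$$\sum_{t\in\mathcal T}\min\{\Gamma,\max_{\mathcal U_t}f_t^2\}\le C_0\Gamma d\log(2nHB).$$

*Proof.* In case (i), set $\Lambda_t=\Gamma B^{-2}I+\sum_{s\in\mathcal T,s<t}\varphi_s\varphi_s^\top$. On $\mathcal U_t$ we have $\|\theta(M)\|_{\Lambda_t}^2\le5\Gamma$, so

$$f_t(M)^2\le10\Gamma\|\varphi_t\|_{\Lambda_t^{-1}}^2+2\xi_t^2.$$

The claim follows from the elliptical potential bound $\sum_t\min\{1,\|\varphi_t\|_{\Lambda_t^{-1}}^2\}\le2d\log(1+HB^4/\Gamma)$ (Abbasi-Yadkori et al. 2011, Lemma 11).

In case (ii), let $\bar y_t$ and $\underline y_t$ be the largest and smallest of $y_t$ and the values $y_t(M)$ on $\mathcal U_t$. Periods with $\bar y_t\le\Gamma/H$ contribute at most $\Gamma$ in total. On the others, put $g_t(M)=(y_t(M)-y_t)/(2\sqrt{\bar y_t})$. Then $|g_t|\le|f_t|$, and case (i) applies to $g_t$ with rescaled features. Finally,

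$$\max|f_t|\le(\bar y_t-\underline y_t)/\sqrt{\bar y_t}\le4\max|g_t|.\qquad\square$$

**Lemma 3 (One-step errors and their propagation).** $\mathsf D(\epsilon)+\mathsf D(w)\le C\iota$ *and* $\mathsf D(b)\le C\tau^2\iota^2$.

*Proof.* Data processing gives $h(x_sP_{a_s}^M,x_{s+1})\le h(x_s,x_s^M)+h(x_{s+1}^M,x_{s+1})$. Therefore

$$\sum_{s<t}h(x_sP_{a_s}^M,x_{s+1})^2\le4\gamma\qquad\text{for }M\in\mathcal V_{t+1}.\tag{3}$$

Each coordinate of $x_sP_{a_s}^M-x_{s+1}$ is linear in $P^M-P^\star$, so Lemma 2(ii) bounds $\mathsf D(\epsilon)$. Similarly, $|x_s(r_{a_s}^M-r_{a_s}^\star)|\le2d_s(M,M^\star)$, and Lemma 2(i) bounds $\mathsf D(w)$.

A stochastic matrix that contracts total variation by a given factor contracts $h^2$ by that factor (Cohen et al. 1993). Setting $\epsilon_0=\sqrt2$ and telescoping gives

$$b_t\le\sum_{s=0}^{t-1}2^{-\lfloor(t-1-s)/\tau\rfloor/2}\epsilon_s.$$

The kernel has sum at most $4\tau$. By Young's inequality, the terms with $s\ge1$ and $\epsilon_s^2\le\gamma$ produce a sequence of squared $\ell_2$ norm at most $16\tau^2\gamma\mathsf D(\epsilon)$. There are at most $1+\mathsf D(\epsilon)$ other indices. Outside the $C\tau\iota$ periods following each of them, their combined contribution to $b_t$ is at most $\sqrt{\gamma/H}$. This proves the bound on $\mathsf D(b)$. □

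Lemmas 1 and 3 and inequality (2) give

$$\mathrm{Reg}(H)\le C\tau(\iota+\mathsf D(b))+C\iota\sqrt{H/n}+\sum_t\omega_t.\tag{4}$$

*Proof of Theorem 1(c).* Substitute $\omega_t\le2b_t$ in (4), and apply (2) and Lemma 3. □

## Appendix B: The Sharp Exponent

For a distribution $x$ and $f\in\mathbb C^S$, write $\|f\|_x^2=\sum_ix_i|f_i|^2$. Given $\mu>0$, let $\Pi_x$ be the coordinate projection onto $\{i:x_i\ge\mu\}$. Set $\eta=1/(32Sk)$.

**Lemma 4 (Complex perturbations that preserve the marginals).** *Let $x,y$ be distributions and $Q$ a stochastic matrix with $\|xQ-y\|_1\le\zeta$. Let $D^1,\dots,D^{k'}$, with $k'\le k$, be real matrices with zero row sums and $\|xD^l\|_1\le\zeta$. Suppose that, for each $l$, the inequality $|D^l_{ij}|\le Q_{ij}+\zeta$ fails for at most one entry. Then, for all complex $z$ with $\|z\|_\infty\le2$ and all $g\in\mathbb C^S$,*

$$\Big\|\Pi_x\Big(Q+\eta\sum_lz_lD^l\Big)\Pi_yg\Big\|_x\le(1+C\zeta/\mu)\|g\|_y.$$

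*Proof.* Take $f=\Pi_xf$ and $g=\Pi_yg$ with $\|f\|_x=\|g\|_y=1$. Their entries have modulus at most $\mu^{-1/2}$. Put $F_{ij}=x_iQ_{ij}$ and $\mathcal E=\sum_{ij}F_{ij}|f_i-g_j|^2$. Expanding the square gives

$$2\operatorname{Re}\sum_{ij}F_{ij}\bar f_ig_j\le2+\zeta/\mu-\mathcal E.\tag{5}$$

**Decomposition into cycles.** Fix $l$ and let $E_{ij}=x_iD^l_{ij}$. Clip each nonexceptional entry to $[-F_{ij},F_{ij}]$, which changes it by at most $\zeta$. View the result as a flow on the bipartite graph of rows and columns, with negative entries directed from column to row. Every vertex has imbalance at most $C\zeta$.

A flow is a sum of flows on directed simple cycles and on paths, where the paths carry no more than the total imbalance (Ahuja et al. 1993, Theorem 3.5). Thus, up to an entrywise error $C\zeta$, the matrix $E$ is a nonnegative combination of cycles. Their total weight on each nonexceptional edge $(i,j)$ is at most $F_{ij}$.

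**One cycle.** A cycle $i_1\to j_1\to i_2\to\cdots\to j_m\to i_1$ of unit weight contributes

$$\sum_p(\bar f_{i_p}-\bar f_{i_{p+1}})g_{j_p}=\sum_p(\bar f_{i_p}-\bar f_{i_{p+1}})(g_{j_p}-g_{j_1})$$

to $\sum E_{ij}\bar f_ig_j$. Its modulus is at most $\sigma^2$, where $\sigma$ is the sum of $|f_i-g_j|$ over the edges of the cycle. By the triangle inequality, the term of an exceptional edge is at most the sum of the others. The cycle has at most $2S$ edges, so $\sigma^2\le8S\sum|f_i-g_j|^2$, where the sum now omits the exceptional edge. Summing over cycles gives

$$\Big|\sum_{ij}x_iD^l_{ij}\bar f_ig_j\Big|\le8S\mathcal E+C\zeta/\mu.$$

**Combining the bounds.** The perturbation adds at most $32Sk\eta\,\mathcal E+C\zeta/\mu=\mathcal E+C\zeta/\mu$ to the left side of (5). The terms in $\mathcal E$ cancel. Maximizing over $f$ and $g$ proves the claim. □

Allowing one exceptional entry lets the next lemma avoid resolving the scale of every coordinate.

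**Lemma 5 (Scales or degrees).** *Let $\mathcal K\subseteq\mathbb R^k$ be a subspace of dimension $k'$, and let $0<\zeta\le1/2$. Suppose $\mathcal P\subseteq[0,1]^k$ lies within $\ell_\infty$ distance $\zeta$ of a translate of $\mathcal K$. Then $\mathcal P$ can be partitioned into at most $C(\log(1/\zeta))^{k-k'}$ cells. Each cell has an element $Q$ and vectors $D^1,\dots,D^{k'}\in\mathcal K$ such that:*

*(i) $\|D^l\|_\infty\le2$, and $|D^l_j|\le Q_j+3\zeta$ for all but at most one coordinate $j$;*

*(ii) every $P$ in the cell has some $z\in[-1,1]^{k'}$ with $\|P-Q-\eta\sum_lz_lD^l\|_\infty\le2\zeta$.*

*Proof.* Given $P$, take a nearest point of the translate and add $2\zeta$ to every coordinate. The resulting vector $p$ satisfies $P_j+\zeta\le p_j\le P_j+3\zeta$. Differences of such vectors lie in $\mathcal K$.

Fix a $k\times k'$ basis matrix $B$ of $\mathcal K$. Choose a set $I$ of $k'$ rows maximizing $|\det B_I|/\prod_{i\in I}p_i$. For $i\in I$, let $K^i\in\mathcal K$ equal one at $i$ and zero elsewhere on $I$. By Cramer's rule and maximality, $|K^i_j|\le p_j/p_i$ for $j\notin I$.

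For $j\notin I$, let $\bar p_j$ be the power of two in $[p_j,2p_j)$. For $i\in I$, set

$$\bar p_i=\min\Big\{4,\ \min_{j\notin I}\bar p_j/|K^i_j|\Big\}\ge p_i.$$

Label $P$ by $I$, by $(\bar p_j)_{j\notin I}$, and by $(\lfloor2p_i/(\eta\bar p_i)\rfloor)_{i\in I}$. The first and third parts take at most $C$ values, so the number of labels is as claimed.

All points with a given label share the same $K^i$ and $\bar p_i$. Pick one such point $Q$, with associated vector $q$, and set $D^i=\bar p_iK^i/2$. For $j\notin I$ we have $|D^i_j|\le\bar p_j/2\le\min\{2,q_j\}$, which gives (i). Part (ii) follows from $p-q=\sum_{i\in I}(p_i-q_i)K^i$ and $|p_i-q_i|\le\eta\bar p_i/2$. □

*Proof of Theorem 1(a).* By part (c), we may assume that $\tau$ exceeds a constant depending on $S$ and $A$. Set

$$\ell=\tau\lceil\log_2\tau\rceil,\qquad\mu=\ell^{-3},\qquad\zeta=\ell^{-4}.$$

**Unidentified directions.** Stack the matrices $P_a$ into an $SA\times S$ matrix $P$. With $\phi_s=\mathbf e_{a_s}\otimes x_s$, we have $x_sP_{a_s}=\phi_sP$. Let $\Lambda_t=\gamma I+\sum_{s<t}\phi_s^\top\phi_s$. Divide time into at most $C\iota$ *phases* on which $\lfloor\log_2\det\Lambda_t\rfloor$ is constant.

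Fix a phase $[t',t'']$, and note that $\Lambda_{t''}\preceq2\Lambda_{t'}$. Let $W$ be the span of the eigenvectors of $\Lambda_{t'}$ with eigenvalue at most $\gamma/\zeta^2$. Let $\mathcal K$ be the space of matrices with zero row sums and all columns in $W$, and let $k'=\dim\mathcal K$.

For $M\in\mathcal V_{t'+1}$, inequality (3) shows that each column of $P^M-P^\star$ has squared $\Lambda_{t'}$-norm at most $C\gamma$. Projecting the columns onto $W$ preserves zero row sums. Hence $P^M$ lies within $C\zeta$ of $P^\star+\mathcal K$. Partition these models by Lemma 5, with $C\zeta$ in place of $\zeta$.

If the projection of $\phi_s$ onto $W$ has norm at most $\zeta$, then

$$\|\phi_sP^M-x_{s+1}\|_1\le C\zeta\quad(M\in\mathcal V_{t'+1}),\qquad\|\phi_sD\|_1\le C\zeta\|D\|_\infty\quad(D\in\mathcal K).\tag{6}$$

The squared norms of these projections sum to at most $2SA\gamma/\zeta^2$ over $s<t''$. Thus (6) fails in at most $1+C\gamma\zeta^{-4}$ periods of the phase.

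**Regular periods.** Call $t>\ell$ *regular* if $[t-\ell,t]$ lies in one phase and every $s\in[t-\ell,t-1]$ satisfies (6), $\epsilon_s^2\le\gamma$, and $b_s^2\le\gamma$. By Lemma 3, the number of other periods is at most

$$C\ell(\iota\gamma\zeta^{-4}+\tau^2\iota^2)\le C\tau^{18}\iota^2.\tag{7}$$

Fix a regular $t$ and $M\in\mathcal V_t$. Write $P=P^M$, $e_s=x_s^M-x_s$, and $\Delta_s=\phi_s(P-P^\star)$. Then $\|\Delta_s\|_1\le2\epsilon_s$ for $s<t$, and

$$e_t=e_{t-\ell}P_{a_{t-\ell}}\cdots P_{a_{t-1}}+\sum_{s=t-\ell}^{t-1}\Delta_sP_{a_{s+1}}\cdots P_{a_{t-1}}.$$

By (1), the first term has $\ell_1$ norm at most $2b_{t-\ell}/\tau$. We modify each remaining summand in two steps, at a total cost of $C\epsilon_s/\ell$.

**Removing rare types.** Call type $i$ rare at time $j$ if $x_j(i)<\mu$. Replace the product following $\Delta_s$ by

$$G_{s,t}(P)=\Pi_{x_{s+1}}P_{a_{s+1}}\Pi_{x_{s+2}}\cdots P_{a_{t-1}}\Pi_{x_t}.$$

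Let $p_i$ be the probability that the $P$-chain, started from $i$ at time $s+1$, visits a rare type during $[s+1,t]$. With $y=\phi_sP$, Cauchy–Schwarz bounds the $\ell_1$ error by

$$\sum_i|\Delta_s(i)|p_i\le\epsilon_s\Big[\Big(\sum_iy_ip_i\Big)^{1/2}+\Big(\sum_ix_{s+1}(i)p_i\Big)^{1/2}\Big].$$

By (6), the law of this chain, started from either $y$ or $x_{s+1}$, stays within $C\ell\zeta$ of the true population. Each sum in brackets is therefore at most $\ell(S\mu+C\ell\zeta)\le C\ell^{-2}$, as required.

**Polynomial approximation.** Let $Q$, $D^l$, and $z=z(M)$ come from the cell of $M$, and put $P(z)=Q+\eta\sum_lz_lD^l$. Replacing $P$ by $P(z)$ changes the entries of $G_{s,t}$ by at most $C\ell\zeta$.

By (6) and Lemma 5(i), Lemma 4 applies to every factor of $G_{s,t}(P(z))$, again with $C\zeta$ in place of $\zeta$. On the complex polydisc $\|z\|_\infty\le2$, the product has operator norm at most $(1+C/\ell)^\ell\le C$. Its entries are thus at most $C\mu^{-1/2}$ in modulus.

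By Cauchy's estimate, the coefficient of $z^\nu$ in each entry is at most $C\mu^{-1/2}2^{-|\nu|}$. Retain only the monomials whose exponents are all below $J=\lceil3\log_2\ell\rceil$. On $[-1,1]^{k'}$, this changes each entry by at most $C/\ell$.

**Summing the widths.** Within a cell, each coordinate of $e_t$ is now approximated by a linear function of

$$\theta(M)=\big((P^M-P^\star)_j\,z(M)^\nu\big)_{j,\nu}\in\mathbb R^{kJ^{k'}}.$$

The coefficients do not depend on $M$, and all norms are at most $C\tau^C$. The error is at most

$$\xi_t=2b_{t-\ell}/\tau+C\ell^{-1}\sum_{s=t-\ell}^{t-1}\epsilon_s.$$

By Lemma 3, the sum of $\xi_t^2$ over regular periods is at most $\Gamma:=C\gamma\iota^2$. Also $\sum_{s<t}\|e_s\|_1^2\le4\gamma\le\Gamma$ on $\mathcal V_t$.

Apply Lemma 2(i) to each phase, cell, and coordinate. The number of cells times the dimension is at most $C(\log\tau)^{k-k'}(\log\tau)^{k'}$, so

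$$\sum_{t\text{ regular}}\min\{\Gamma,\omega_t^2\}\le C\Gamma\iota^2(\log\tau)^k.$$

Arguing as in (2) and adding (7) gives

$$\sum_t\omega_t\le C\tau^{18}\iota^2+C\iota^{5/2}(\log\tau)^{k/2}\sqrt{H/n}.$$

Substituting this and Lemma 3 into (4) completes the proof. □

## Appendix C: An Additive Recovery Cost at Every Horizon

A width-$S$ read-once branching program reads input signs in order and updates a state in $[S]$ by maps that may depend on the position. We use the following result of Chattopadhyay et al. (2018), restated as Theorem 3.2 of Forbes and Kelley (2018). If such a program of length at most $H$ computes a $\{0,1\}$-valued function $f$, then, for an absolute constant $C_1\ge1$ and every $d\ge1$, its Fourier coefficients satisfy

$$\sum_{|T|=d}|\hat f(T)|\le(C_1\log H)^{Sd}.\tag{8}$$

*Proof of Theorem 1(b).* Let $K=(C_1\iota)^S$ and $\eta'=1/(2kK)$. Mix each transition row with the uniform distribution, with weight $1/(2nH^2)$, and call the result $\tilde P$. This changes each coordinate of a simulated state by at most $1/(2nH)$.

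Group the models by placing every entry of $\tilde P$ in a geometric bin of ratio $1+\eta'$. There are at most $C\iota^{(S+1)k}$ groups.

Fix a group and a representative $Q$ of its smoothed matrices. Write $\tilde P_a(i,j)=Q_a(i,j)(1+\eta'z_{aij})$, where $|z_{aij}|\le1$. For $l=(a,i,j)$, let $D^l$ vanish outside row $(a,i)$, where it equals $Q_a(i,j)(\mathbf e_j-Q_a(i,\cdot))$. Then $Q\pm D^l$ are stochastic. Since $\sum_jQ_a(i,j)z_{aij}=0$, we also have $\tilde P=Q+\eta'\sum_lz_lD^l$.

A step of $\tilde P$ can therefore be simulated as follows. Draw $l$ uniformly from the $k$ indices, draw a sign $\sigma$ with mean $z_l/(2K)$, and move according to $Q+\sigma D^l$. Realize each possible move by a random map from $[S]$ to $[S]$. Conditional on the indices and maps, whose law does not involve $z$, the chain is a width-$S$ branching program in independent signs.

Expand this program in the Fourier basis and average. By (8), every multistep transition probability is a polynomial in $z$ whose degree-$d$ coefficients have absolute sum at most $2^{-d}$. Truncate at degree $\lceil\log_2(2nH)\rceil$. Then $x_t^M(j)-x_t(j)$ is within $1/(nH)$ of a linear function of $(x_1^M(i)z^\nu)_{i,\nu}$, a vector of dimension at most $C\iota^k$.

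Lemma 2(ii), applied to each group and coordinate, gives $\mathsf D(b)\le C\iota^{(S+2)k+1}\le C\iota^{3S^3A}$. The claim follows from (2) and (4). □

## Appendix D: Proof of Theorem 2

Notation in this appendix is local. Set $\kappa=1/\tau\le1/6$, $s=S-6$, $d=s+3$, and $\lambda=1/(10d^2)$.

**Storing registers in rare types.** There are two *common* types, with signs $\pm1$, and $d+1$ *rare* types. Encode a register vector $f\in\mathbb R^d$ by the following weights on the rare types:

$$\nu(f)=\frac1{d+1}\Big(1+f_1,\dots,1+f_d,\,1-\sum_jf_j\Big).$$

Let $f^{(i)}$ satisfy $\nu(f^{(i)})=\mathbf e_i$. Then $\|f^{(i)}\|_\infty\le d$ and $\|f^{(i)}\|_1\le2d$.

Each action $a$ will have a matrix $B_a\in[-1,1]^{d\times d}$ and a vector $c_a\in[-1,1]^d$. One action is called PAY. Individuals move as follows.

- A common individual keeps its type with probability $1-\kappa$. Otherwise it becomes rare, with law $\nu(\lambda c_a)$.
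- A rare individual of type $i$ stays rare with probability $1/2$, with law $\nu(\lambda c_a+2\lambda f^{(i)}B_a)$. Otherwise it becomes common, with mean sign $f_1^{(i)}/d$ under PAY and zero under every other action.

Both arguments of $\nu$ have $\ell_1$ norm at most $1/2$, so these are probability laws. Every row of $P_a$ dominates $\kappa\nu(\lambda c_a)$. Hence $P_a$ contracts total variation by $1-\kappa$, and (1) holds.

Give the common types total mass $\pi_0=1/(1+2\kappa)$, which is invariant. Let $y_t$ be their mean sign, with $y_1=0$, and let $\nu(f_t)$ be the conditional law of the rare types. Since $\nu$ is affine,

$$f_{t+1}=\lambda(f_tB_{a_t}+c_{a_t}),\qquad y_{t+1}=(1-\kappa)y_t+\kappa o_t/d,\qquad o_t=f_{t,1}\mathbf 1\{a_t=\text{PAY}\}.\tag{9}$$

In the coordinates $(y,\sqrt\kappa f)$, these maps are Euclidean contractions with modulus $\sqrt{1-\kappa}$.

Our trajectories satisfy $\|f_t\|_1\le1/2$ and $|y_t|\le1/2$. For two such states, bounding relative entropy by the $\chi^2$ divergence gives

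$$\mathrm{KL}(x\|x')\le2(y-y')^2+4\kappa\|f-f'\|_1^2.\tag{10}$$

**Actions.** Write $f=(v,w,g,\tilde g)$, where $w\in\mathbb R^s$ and the other registers are scalars. Let $R$ be a power of two, chosen below, and let $N=R^{k_0}$. An index $u\in\{0,\dots,R-1\}^{k_0}$ determines $s\times s$ matrices $U_a(i,j)=u_{aij}/R$ for $a\in[A-6]$.

The table lists the updates of $(v,w)$ before multiplication by $\lambda$. Unmentioned coordinates of $(v,w)$ are copied.

| Action | Update |
|---|---|
| DATA$_a$, $a\in[A-6]$ | $w\leftarrow wU_a$ |
| SHIFT | move each coordinate of $w$ one place forward, cyclically |
| HALVE | $v\leftarrow v/2$ |
| SUB | $w_1\leftarrow w_1-v$ |
| USE | $(v,w)\leftarrow w_1(1,\mathbf e_1)$ |
| SKIP | $(v,w)\leftarrow N^{-1/2}v(1,\mathbf e_1)$ |
| PAY | $(v,w)\leftarrow\delta_u(1,\mathbf e_1)$ |

The scalar $\delta_u$ is chosen below. The registers start as they would be just after PAY.

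**Valid words.** For $l=(a,i,j)$ and $m\in\{0,\dots,R-1\}$, form a segment of actions in three parts.

1. Play SHIFT$^{i-1}$, then DATA$_a$, then SHIFT$^{s-j+1}$.
2. For each of the $\log_2R$ binary digits of $m/R$, most significant first, play HALVE, followed by SUB if the digit is one.
3. Play either USE or SKIP.

Apart from powers of $\lambda$, this segment multiplies $(v,w)=v(1,\mathbf e_1)$ by $(u_l-m)/R$ if it ends in USE, and by $N^{-1/2}/R$ if it ends in SKIP.

A *valid word* concatenates the segments for all $(l,m)$ in a fixed order, with any choice of endings. All valid words have the same length $L\le CR\log R$. Let $J_l$ be the set of $m$ for which segment $(l,m)$ ends in SKIP. When a valid word follows PAY, it leaves

$$v=\delta_u\lambda^{L+1}R^{-k_0R}\prod_l\Big[N^{-|J_l|/2}\prod_{m\notin J_l}(u_l-m)\Big].\tag{11}$$

Let $W_u$ be the valid word with $J_l=\{u_l\}$ for all $l$. Choose $\delta_u$ so that for $W_u$ the value (11) equals

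$$\varepsilon:=\tfrac1{100}\sqrt{N/(nH)}.$$

Then $|\delta_u|\le\varepsilon G$, where $G=\lambda^{-L-1}R^{k_0R}N^{k_0/2}$.

Any other valid word either contains a zero factor or replaces at least one nonzero integer factor by $N^{-1/2}$. It therefore leaves $|v|\le\varepsilon/\sqrt N$. Under arbitrary actions, $\|(v,w)\|_\infty\le\varepsilon G$.

**Penalizing other words.** Give the actions other than PAY codes in $[A]$, distinct except that USE and SKIP share a code. Let $b=2A/\lambda$. An action with code $j$ performs

$$g_{t+1}=(g_t+j)/b,\qquad\tilde g_{t+1}=(\tilde g_t+2jg_t+j^2)/b^2,$$

and PAY resets both registers to zero. These updates have the form (9) and maintain $\tilde g=g^2$.

The base-$b$ digits of $g$ list the codes played since the last reset. All valid words give the same value $g_*\le1/2$. Every other word differs within the first $L+1$ digits, so it gives $|g-g_*|\ge b^{-L-1}/2$. Call a payment valid or invalid according to the word preceding it.

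Outcomes are deterministic given the type. The common types earn $\frac12\pm\frac14$. Rare type $i$ earns $\frac12$, reduced under PAY by $(\tilde g^{(i)}-2g_*g^{(i)}+g_*^2)/(8d)$, where $g^{(i)},\tilde g^{(i)}$ are the last two coordinates of $f^{(i)}$. These rewards lie in $[0,1]$ and do not depend on $u$. By (9), the total mean reward is $H/2+\pi_0X/(4d)$, where

$$X=\sum_{t:\,a_t=\text{PAY}}\Big[\big(1-(1-\kappa)^{H-t}\big)o_t-\kappa(g_t-g_*)^2\Big].$$

**Choice of $R$.** Let $R$ be the largest power of two with

$$\max\{d^2NG^2,\ 4b^{2L+2}\}\le\sqrt\tau.$$

The logarithms of both terms are at most $CR\log R$. Hence $R\ge c\log\tau/\log\log\tau$, and also $L\le\log\tau$. Each invalid payment incurs a penalty of at least $\tau^{-3/2}$. Since $H\ge\tau^5$, we have $\varepsilon G\le\tau^{-3/2}$. Thus $|\delta_u|\le1$, and invalid payments contribute nonpositively to $X$.

**Information.** Fix an algorithm. The null instance has $\delta=0$, so $v$, $w$, and $y$ vanish identically. Let $I$ be the expected number of invalid payments under its law $\mathbb P_0$. If $I>H/\sqrt\tau$, the null regret is at least $cH/\tau^2\ge c\sqrt{NH/n}$, which suffices.

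Suppose instead that $I\le H/\sqrt\tau$. For a fixed action sequence, Young's inequality gives $\sum_ty_t^2\le\sum_to_t^2$. Averaged over $u$, a valid payment contributes at most $2\varepsilon^2/N$ to the latter sum, and an invalid one at most $\varepsilon^2G^2$. The registers $g,\tilde g$ agree in all instances. The chain rule and (10) now give

$$\frac1N\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le2n\varepsilon^2\Big[\frac{4H}N+2G^2I+4\kappa d^2G^2H\Big]\le\frac{20nH\varepsilon^2}N=\frac1{500}.$$

By Pinsker's inequality, the average total variation distance is at most $1/30$.

**Regret.** There are at most $B=H/(L+1)$ valid payments. Let $T_u$ count those whose word is $W_u$. Since $\sum_uT_u\le B$,

$$\frac1N\sum_u\mathbb E_uX\le\frac\varepsilon N\sum_u\mathbb E_uT_u+\frac{\varepsilon B}{\sqrt N}\le\varepsilon B\Big(\frac1N+\frac1{30}+\frac1{\sqrt N}\Big).$$

The benchmark can repeat $W_u$ followed by PAY. It makes $\lfloor B/2\rfloor$ payments by time $H/2$, each contributing at least $\varepsilon/2$, so it attains $X\ge\varepsilon B/5$. For large $\tau$, the average regret is therefore at least

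$$c\varepsilon B\ge\frac{cR^{k_0/2}}{\log\tau}\sqrt{H/n}\ge c(\log\tau)^{k_0/2-2}\sqrt{H/n}.\qquad\square$$

## Appendix E: Proof of Theorem 3

**A common construction.** Let $\kappa=1/\tau$ and $0<\varepsilon\le1/2$. A type consists of a site $i\in\mathbb Z_L$ and a sign. Initially all types are equally frequent. The reward is one for a positive sign and zero otherwise.

In each period, an individual is replaced with probability $\kappa$ by a newcomer with a uniform site and an independent sign of mean $\varepsilon$. Otherwise it moves from site $i$ to $i+1$, keeping its sign with probability $(1+g_u(i,a))/2$ and flipping it with the remaining probability. The mean sign at each site then satisfies

$$f_{t+1}(i+1)=(1-\kappa)g_u(i,a_t)f_t(i)+\kappa\varepsilon,$$

and the mean reward is $\frac12+\frac1{2L}\sum_if_t(i)$. On zero-sum vectors, each transition acts as $1-\kappa$ times a doubly stochastic matrix. It therefore contracts both $\ell_1$ and $\ell_2$ by $1-\kappa$.

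For (i), take $L=\lceil2\log_2\tau\rceil$, $u$ uniform on $\{0,1\}^L$, and $g_u(i,a)=\mathbf 1\{a=u_i\}$. For (ii), take $L=1$, $u$ uniform on the unit sphere of $\mathbb R^6$, and $g_u(a)=\langle u,a\rangle$.

**Fixed action sequences accumulate little.** We claim that, for an absolute constant $C_2$, every fixed action sequence satisfies

$$\mathbb E_uf_t(i)^2\le C_2\kappa^2\varepsilon^2.\tag{12}$$

In (i), let $m$ be the number of consecutive immediately preceding steps at which the cohort now at site $i$ had $g_u=1$. Then $0\le f_t(i)\le\varepsilon\min\{1,\kappa(m+1)\}$, and $\mathbb P(m\ge j)\le2^{-j}$ for $j\le L$. Since $2^{-L}\le\kappa^2$, the claim follows.

In (ii), $|f_t|\le\kappa\varepsilon\sum_{j=0}^{t-1}\prod_{s=t-j}^{t-1}|\langle u,a_s\rangle|$. By Hölder's inequality, a product of $j$ such factors has expectation at most $\mathbb E|u_1|^j$. Hence $\mathbb E_uf_t^2\le\kappa^2\varepsilon^2\,\mathbb E(1-|u_1|)^{-2}$. This expectation is finite because $u_1$ has density proportional to $(1-u_1^2)^{3/2}$.

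**Change of measure.** Compare with the null instance $\varepsilon=0$, under which the actions are independent of $u$. By the chain rule, the $\chi^2$ bound, and (12), the average relative entropy from the null is at most $4C_2nH\kappa^2\varepsilon^2$. Choose $\varepsilon=c\min\{1,\tau/\sqrt{nH}\}$, with $c$ small enough that the average total variation distance is at most $1/4$.

Consider the event that the chosen actions give $\sum_{t,i}|f_t(i)|>\varepsilon H/8$ in instance $u$. When the actions are generated under the null, (12) and Markov's inequality bound its probability by $8\sqrt{C_2}L\kappa$, which is at most $1/4$ for large $\tau$. When they are generated under instance $u$, its probability is therefore at most $1/2$ on average.

The benchmark can keep $g_u=1$ along one cohort, whose mean sign is then at least $\varepsilon/2$ for $t>\tau$. All other mean signs are nonnegative, so it attains $\sum_{t,i}f_t(i)\ge\varepsilon H/4$. Regret is always nonnegative, and it is at least $\varepsilon H/(16L)$ with probability at least $1/2$. Both bounds follow. □
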